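# The Augmentation Threshold for Scheduling Flows under All Response Time Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online scheduling of splittable flows on capacitated nodes. Each flow has a known demand and needs up to $k$ nodes at the same time. For $k=2$, Pa, Rajaraman and Stalfa showed that capacity augmentation $3+\varepsilon$ suffices to be competitive for average and maximum response time at once. They asked about $\ell_p$ norms and about lower bounds under augmentation.

We determine, for every $k\ge2$, the augmentation threshold for approximating all $\ell_p$ norms of response time simultaneously within a constant factor. It is
$$\gamma_k=\inf_{0<\theta<1/k}\ \frac{1}{1-k\theta}\,\ln\frac{1-(k-1)\theta}{\theta},$$
so $\gamma_2=2$, $\gamma_3\approx2.746$ and $\gamma_k\sim\ln k$. Below $\gamma_k$ no such schedule need exist, even offline. With augmentation $\gamma_k+\varepsilon$, a deterministic online algorithm is competitive for all weighted $\ell_p$ norms and, with unit weights, for all monotone symmetric norms. Its ratio depends only on $k$ and $\varepsilon$, and for fixed $k$ is exponential in a polynomial of $1/\varepsilon$.

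The upper bound follows from an emulation theorem. If every node schedules its own flows in isolation, by any online policy, then augmentation $\gamma_k+\varepsilon$ suffices to finish every flow within a constant factor of its largest isolated response time. We also show that Shortest Job First is not competitive for maximum response time with augmentation between $2$ and $(3+\sqrt5)/2$.

## 1 Introduction

In *Endpoint Capacitated Flow Scheduling* (ECFS), jobs arrive over time, and each must be routed between two nodes of limited capacity [5, 11, 13]. The problem models crossbar switches and reconfigurable networks. We also allow a job to use up to $k$ nodes, as a flow uses the links of a fixed path. Throughout, jobs may be split across rounds, and demands are known on arrival.

The *response time* of a job is the time from its release to its completion. The average response time rewards favoring small jobs, while the maximum rewards favoring old ones. A network operator usually cares about both, and about the $\ell_p$ norms between them. Neither extreme has a competitive ratio independent of the instance size unless the algorithm gets extra capacity [5, 11, 13]. We ask how much extra capacity one schedule needs to be good for all of these objectives.

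### 1.1 Overview of Results & Techniques

Pa, Rajaraman and Stalfa [13] run two algorithms side by side. Proportional Allocation handles the maximum with augmentation $1+\varepsilon$, and Shortest Job First handles the average with augmentation $2+\varepsilon$ [5]. They pose as open problems better simultaneous guarantees, in particular for $\ell_p$ norms, and general lower bounds under augmentation. We show that the threshold for all $\ell_p$ norms is exactly the constant $\gamma_k$ defined in the abstract.

**Lower bound.** Our first result places no restriction on how the schedule is computed.

**Theorem 1.** *Let $k\ge2$, $s<\gamma_k$ and $C\ge1$. There is an instance with $k$ nodes per job, unit capacities and unit weights, on which every schedule with augmentation $s$ exceeds the optimal $\ell_p$ norm of response times by a factor greater than $C$, for some finite $p\ge1$. For $k=2$ it is a bipartite ECFS instance.*

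**Upper bounds for individual jobs.** A *local schedule* of a node $v$ schedules the jobs that use $v$ as if no other node existed. Let $F_j^v$ be the response time of job $j$ in it. Different nodes may follow unrelated policies.

**Theorem 2.** *For $k\ge2$ and $0<\varepsilon\le1$ there is a constant $\Gamma=\Gamma(k,\varepsilon)$ with the following property. Suppose every job uses at most $k$ nodes, and every node has an online local schedule with augmentation $s_0$. Then a deterministic online algorithm with augmentation $s_0(\gamma_k+\varepsilon)$ gives every job $j$ response time*
$$F_j\le\Gamma\cdot\max_{v\in j}F_j^v .$$
*We have $\Gamma=2^{O(1/\varepsilon)}$ for $k=2$, and $\Gamma=2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ for each fixed $k\ge3$.*

**Simultaneous approximation.** With the right local policy, Theorem 2 controls the whole distribution of response times. For a set $X$ of jobs, let $w(X)$ be its total weight.

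**Theorem 3.** *For $k\ge2$ and $0<\varepsilon\le1$ there are constants $A=A(k,\varepsilon)$ and $B=O(k\log k/\varepsilon)$, and a deterministic online algorithm with augmentation $\gamma_k+\varepsilon$ for jobs on at most $k$ nodes, such that*
$$w\{j:F_j>A\tau\}\le B\cdot w\{j:F_j^*>\tau\}$$
*for every $\tau>0$ and every unaugmented schedule with response times $F_j^*$. The algorithm is therefore $AB$-competitive for all weighted $\ell_p$ norms and for maximum response time. With unit weights it is $AB$-competitive for every monotone symmetric norm.*

Theorem 3 follows from Theorem 2, so Theorem 1 shows that $\gamma_k$ cannot be lowered in either.

It was left open in [13] whether Shortest Job First alone is competitive for maximum response time with augmentation $2+\varepsilon$. For small $\varepsilon$ it is not.

**Theorem 4.** *For $2<s<(3+\sqrt5)/2$, Shortest Job First with augmentation $s$ has unbounded competitive ratio for maximum response time in ECFS, even on trees.*

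| Algorithm | Augmentation | Ratio | Objective | Nodes per job | Source |
|---|---|---|---|---|---|
| Proportional Allocation | $1+\varepsilon$ | $O(1/\varepsilon)$ | maximum | any | [13] |
| Shortest Job First | $2+\varepsilon$ | $O(1/\varepsilon^2)$ | average | 2 | [5] |
| Hybrid of the two | $3+\varepsilon$ | $O(1/\varepsilon^2)$ | average and maximum | 2 | [13] |
| Capped Price Allocation | $O(\log k)$ | 4 | weighted average | $k$ | [10] |
| Window Greedy | $2+\varepsilon$ | $2^{O(1/\varepsilon)}$ | all symmetric norms | 2 | Theorem 3 |
| Water Level | $\gamma_k+\varepsilon$ | $O_{k,\varepsilon}(1)$ | all symmetric norms | $k\ge3$ | Theorem 3 |
| Any schedule | $<\gamma_k$ | unbounded | all $\ell_p$ norms | $k$ | Theorem 1 |

*Table 1: Bounds for splittable jobs.*

**Techniques.** Our starting point is the interval lower bound of [13], which compares the demand arriving at a node with the length of a time interval. For a single delay target, [13] shows that this local test is sufficient, up to a constant factor in delay, with augmentation $1+\varepsilon$. Approximating all norms means meeting a hierarchy of delay targets at once, and $\gamma_k$ is the cost of doing so.

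For the lower bound, we give each node a price that evolves as a martingale from coarse time scales to fine ones. A node receives new demand whenever its price reaches a record. We couple the martingales so that the prices of a job's nodes add up to one throughout the time in which the job must run. The demand is then worth almost $\gamma_k$ times the unaugmented capacity.

For the upper bound, we spread each job over many time scales, which produces nested windows with average load close to one. For $k=2$, a greedy rule then suffices. For $k\ge3$, each node limits the jobs of each window by a water level, which it adjusts online.

### 1.2 Related Work

Dinitz and Moseley [5] and Jahanjou, Rajaraman and Stalfa [11] studied response times under endpoint constraints. Besides the results above, [13] gives a simultaneous guarantee for unsplittable unit jobs with augmentation 3. It also reports, without proof, extensions of [5] to finite $\ell_p$ norms.

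On one machine, Bansal and Pruhs [2, 3] showed that speed $1+\varepsilon$ suffices for $\ell_p$ norms and weighted $\ell_p$ norms. Golovin et al. [8] study approximation under all norms. Our Lemma 5.1 is a variant of the busy-period arguments in this line of work.

With $k$ nodes per job, our model is a discrete-time version of the polytope scheduling problem of Im, Kulkarni and Munagala [9]. For total weighted flow time, Jäger, Lindermayr and Zondervan [10] obtain ratio 4 at speed $O(\log k)$, and a constant ratio at speed $2+\varepsilon$ on graphs. They also prove that a constant ratio requires speed $\Omega(\sqrt{\log D})$ online, where $D$ is the number of resources. Their algorithms do not need to know job sizes and have much smaller ratios than ours, but address only this one objective.

Theorem 2 is similar in spirit to the result of Chuang et al. [4] that speedup 2 lets a switch emulate an output-queued switch exactly. That result concerns unit cells, at most one arrival per input per step, and buffers at the outputs. Our emulation is approximate, but allows arbitrary demands, arrivals and hypergraphs.

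The constant $\gamma_k$ is known in another setting. For $k\ge3$ it is the optimal factor for merging $k$ arbitrarily dependent $p$-values by their harmonic mean. Vovk and Wang [14] derived this from the risk aggregation bounds of [6, 15], and showed that $\gamma_k\sim\ln k$. Lemma 3.1 uses the extremal coupling from that literature, and our price process is the Moran model of population genetics [12]. The water level update is the quantile tracking rule of online conformal prediction [1, 7].

## 2 Model

Round $t=0,1,2,\dots$ is the time interval $[t,t+1)$. A job $j$ has a release round $r_j$, a weight $w_j>0$ and a nonempty set of at most $k$ nodes. It has a demand $d_{j,v}>0$ on each node $v\in j$. ECFS is the case of two nodes with a common demand $d_j$. After dividing demands by capacities, we may assume that all capacities are 1.

A schedule executes a fraction $x_{j,t}\ge0$ of $j$ in each round $t\ge r_j$, with $\sum_t x_{j,t}=1$. It has *augmentation* $s$ if the *load* $\sum_{j\ni v}d_{j,v}x_{j,t}$ is at most $s$ for all $v$ and $t$. The response time $F_j\ge1$ is the time from $r_j$ to the end of the last round in which $j$ is executed. An online algorithm learns all data of $j$ at time $r_j$.

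The weighted $\ell_p$ norm is $(\sum_jw_jF_j^p)^{1/p}$. For each objective, the benchmark is the best offline schedule *for that objective*, with augmentation 1. We write $x^+=\max\{x,0\}$.

For $0<\theta<1/k$, put $\theta'=1-(k-1)\theta$. Then $\theta'-\theta=1-k\theta$, so $\gamma_k$ is the infimum of $f(\theta)=\ln(\theta'/\theta)/(\theta'-\theta)$.

**Lemma 2.1.** *We have $\gamma_2=2$. For $k\ge3$, the infimum is attained at some $\theta<1/(2(k-1))$, and at this point*
$$k\ln\frac{\theta'}{\theta}=\frac1\theta-\frac1{\theta'},\qquad \gamma_k=\frac1{k\theta\theta'}.\tag{1}$$

*Proof.* Let $\varphi(\theta)=k\ln(\theta'/\theta)-1/\theta+1/\theta'$. Differentiation gives
$$\frac{df}{d\theta}=\frac{\varphi(\theta)}{(\theta'-\theta)^2},\qquad \frac{d\varphi}{d\theta}=\frac{(\theta'-\theta)(\theta'-(k-1)\theta)}{(\theta\theta')^2}.$$
Also, $\varphi\to-\infty$ as $\theta\to0$, and $\varphi\to0$ as $\theta\to1/k$. For $k=2$, $\varphi$ is increasing and hence negative, so $f$ decreases to its limit 2.

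For $k\ge3$, $\varphi$ increases up to $1/(2(k-1))$ and then decreases to 0. It thus changes sign once, at a point below $1/(2(k-1))$. This point minimizes $f$ and satisfies (1). ∎

From now on $\theta$ denotes this minimizer. For $k=2$ we set $\theta=\theta'=1/2$, and (1) still holds.

## 3 Lower Bound with Resource Augmentation

In this section we prove Theorem 1. We first choose the combinations of prices that jobs will see. We then realize them in a finite structure called a template, and finally turn the template into an instance. Fix $s<\gamma_k$.

We use the following theorem of Wang and Wang [15]. *If a distribution on $[a,b]$ has a nonincreasing density and mean $\mu\ge a+(b-a)/k$, then there are $k$ random variables, each with this distribution, whose sum is $k\mu$ almost surely.*

**Lemma 3.1.** *There are an integer $N\ge2$ and rational weights $\lambda(m)\ge0$, indexed by the tuples $m\in\mathbb Z_{\ge0}^k$ with sum $N$, such that $N\sum_m\lambda(m)>s$ and the numbers $\nu_h=\sum_m\lambda(m)\,|\{i:m_i=h\}|$ satisfy*
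$$\sum_{h\ge g}\nu_h\le\frac1g\qquad(1\le g\le N).\tag{2}$$

*Proof.* We build a measure $\Lambda$ on the simplex $\{q\in[0,1]^k:\sum_iq_i=1\}$ from three parts.

1. Place mass 1 at $(1,0,\dots,0)$.
2. Give the points $(1-(k-1)u,u,\dots,u)$, for $0<u<\theta$, density $(k-1)/(1-(k-1)u)^2$ in $u$. This part has mass $1/\theta'-1$. Its first marginal has density $z^{-2}$ on $(\theta',1)$. The other marginals together have density $(k-1)^2/(1-(k-1)u)^2$ on $(0,\theta)$. This is at most $u^{-2}$, because $(k-1)u\le1/2$.
3. If $k\ge3$, consider the distribution on $[\theta,\theta']$ with density proportional to $z^{-2}$. By (1), its mean is $1/k=\theta+(\theta'-\theta)/k$. So there are $k$ variables with this distribution and sum 1. Scale their joint law to mass $(1/\theta-1/\theta')/k$. The marginals together have density $z^{-2}$ on $[\theta,\theta']$.

The total mass is $1/\theta'+(1/\theta-1/\theta')/k=1/(k\theta\theta')=\gamma_k$. For $0<z\le1$,
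$$\sum_i\Lambda(q_i\ge z)\le1+\int_z^1u^{-2}\,du=\frac1z .$$

The integers $\lfloor(N+k)q_i\rfloor$ have sum at least $N$. Decreasing them by a fixed rule maps $q$ to a tuple $m$ with sum $N$ and $m_i\le(N+k)q_i$. Let $\lambda$ be the image of $\Lambda/(N+k)$ under this map. Then (2) holds, and $N\sum_m\lambda(m)=\gamma_kN/(N+k)$ exceeds $s$ for large $N$. Finally, round the weights down to sufficiently close rationals. ∎

A *template* has a finite set $V$ of nodes and a complete regular tree of depth $T$, whose vertices we call *cells*. For some $l_0\le T$, the cells of depths $l_0,\dots,T$ carry *bundles*, and the others carry none. A bundle is a nonempty set of at most $k$ nodes with a positive rational *rate*. Every node $v$ has a *price* $y_v(z)\ge0$ at every leaf $z$.

Let $a(I)$ be the total rate of the bundles of cell $I$, and let $a_v(I)$ be the total rate of those containing $v$. A *random path* moves to a uniformly random child until it reaches a leaf.

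**Lemma 3.2.** *There is a template with the following properties.*

*(a) For every node $v$ and cell $I$, the expected sum of $a_v$ along a random path from $I$, including $I$, is at most 1.*

*(b) If $e$ is a bundle of $I$ and $z$ is a leaf in the subtree of $I$, then $\sum_{v\in e}y_v(z)=1$.*

*(c) Along a random path from the root to a leaf $z$, the expected sum of $a$ is greater than $s\cdot\mathbb E\sum_vy_v(z)$.*

*(d) The nodes can be divided into $k$ parts so that each bundle meets each part at most once.*

*Proof.* Take $N$ and $\lambda$ from Lemma 3.1. Consider the walk on $\{0,\dots,N\}$ that moves from $g$ to each of $g\pm1$ with probability $g(N-g)/(N(N-1))$, and otherwise stays at $g$. It is a martingale, and from $g$ it reaches a given $h\ge g$ with probability $g/h$.

Fix a small rational $\delta>0$. Choose $l_0$ so that, for every $1\le h\le N$, the walk from 1 reaches $h$ within $l_0$ steps with probability at least $(1-\delta)/h$. We choose $\delta$, and then $T$, so that
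$$(1-\delta)\Big(1-\frac{l_0}{T+1}\Big)N\sum_m\lambda(m)>s.\tag{3}$$

*Nodes.* Index the children of each internal cell by the ordered pairs $(x,y)$ of distinct elements of $[N]$. A node consists of a start depth $\sigma\in\{0,\dots,T\}$ and one permutation of $[N]$ for every cell. The set $V$ contains all such choices.

A node has a *size* at every cell, which is 1 at depths up to $\sigma$. Suppose that it has size $g$ at a cell $I$ of depth at least $\sigma$. Its *set* $S$ at $I$ consists of the first $g$ entries of its permutation at $I$. Its size at the child $(x,y)$ is
$$g+\mathbf 1[x\in S]-\mathbf 1[y\in S].$$
The price $y_v(z)$ is the size of $v$ at $z$, divided by $N$.

From depth $\sigma$ on, sizes follow the walk in two senses. They do so for a fixed node along a random path. They also do so along a fixed path, for a uniformly random node with start depth $\sigma$.

Call a node *$h$-fresh* at $I$ if $I$ has depth at least $\sigma$, the size at $I$ is $h$, and $h$ exceeds the sizes at all proper ancestors of depth at least $\sigma$. At a cell of depth $l\ge l_0$, the fraction of nodes that are $h$-fresh is
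$$\frac1{T+1}\sum_{\sigma=0}^{l}\Pr[\text{the walk from 1 first reaches }h\text{ at step }l-\sigma]\ \ge\ \frac{1-\delta}{h(T+1)}.\tag{4}$$

*Bundles.* Fix a cell $I$ of depth at least $l_0$ and a tuple $m$. We sample a bundle with one node $v_i$ for each $i$ with $m_i>0$.

Being $m_i$-fresh at $I$ depends only on the start depth and on the permutations at proper ancestors of $I$. Draw the start depth of $v_i$ and its permutations outside the subtree of $I$ uniformly, conditioned on this event.

Then go down the subtree of $I$. At a cell where the nodes have sizes $g_1,\dots,g_k$ with sum $N$ (taking $g_i=0$ for absent nodes), draw one uniform permutation. Give $v_i$ its cyclic shift by $g_1+\dots+g_{i-1}$ positions. The sets of the nodes at this cell partition $[N]$. At each child $(x,y)$, exactly one set contains $x$ and exactly one contains $y$, so the sizes again have sum $N$.

This gives (b). The nodes $v_i$ are distinct, since their sets at $I$ are nonempty and disjoint. Each permutation given to $v_i$ in the subtree is uniform conditioned on all earlier choices. Hence $v_i$ is uniform among the $m_i$-fresh nodes at $I$.

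Distribute total rate $(1-\delta)|V|\lambda(m)/(T+1)$ over the possible bundles in proportion to their probabilities. Do this for every $m$. By (4), an $h$-fresh node has $a_v(I)\le h\nu_h$. A node that is not fresh has $a_v(I)=0$.

*Verification.* For (a), it suffices to consider cells $I$ of depth at least $\sigma$, since $v$ lies in no bundle at smaller depths. Let $g$ be the size at $I$. If $g=0$, then $v$ is never fresh again. Otherwise, on a path from $I$, it is $h$-fresh at most once. This never happens for $h<g$, and happens with probability at most $g/h$ for $h\ge g$. By (2), the expected sum is at most $\sum_{h\ge g}(g/h)h\nu_h\le1$.

Every node has expected price $1/N$. The sum of $a$ along any root-to-leaf path is $(T+1-l_0)(1-\delta)|V|\sum_m\lambda(m)/(T+1)$. So (c) follows from (3).

For (d), take $k$ copies of $V$ with the same prices. Replace each bundle by $k$ bundles of the same rate, where the $c$-th takes $v_i$ from copy $i+c \pmod k$. This preserves (a) and (b), and multiplies both sides of (c) by $k$. ∎

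*Proof of Theorem 1.* Take the template of Lemma 3.2. Choose $\eta\in(0,1/2)$ so that (c) remains true when its left side is multiplied by $1-2\eta$. Let $R=\lceil5C/\eta^2\rceil$.

*The input.* An *interval* of a cell consists of $R$ consecutive *periods*. A period of a leaf is one round. A period of an internal cell is the concatenation of one interval of each child. Let $P_l$ be the length of a period at depth $l$. The input occupies one interval of the root, of length $W=RP_0$.

At the start of every period of a cell of depth $l$, each bundle $e$ of the cell releases demand $P_l\cdot\mathrm{rate}(e)$ on its nodes. We call this demand *layer $l$*.

We cut the layers into jobs so that each layer dominates one norm. Put
$$H=3W,\qquad p_T=1,\qquad p_{l-1}=2H^{p_l}p_l .$$
For $l_0\le l\le T$, cut layer $l$ into $n_l=Z/p_l$ jobs of equal demand and unit weight. The rates are rational, so this is possible for a suitable integer $Z$. Since $n_{l-1}=n_l/(2H^{p_l})$, we have
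$$\sum_{l'<l}n_{l'}\le\frac{n_l}{H^{p_l}},\qquad \sum_{l'}n_{l'}\le2Z=2p_ln_l\le2^{p_l}n_l.\tag{5}$$

*The optima.* Fix $l$ and put $p=p_l$. By (a), layers $l,\dots,T$ release demand at most $P_l$ on each node during each period of depth $l$. Execute these jobs uniformly over the $P_l$ rounds after that period. They have response time at most $2P_l$ and finish by time $2W$. Execute all other jobs uniformly over $[2W,3W)$, which is feasible by (a) at the root.

This schedule uses no augmentation. By (5), it has
$$\sum_jF_j^p\le2^pn_l(2P_l)^p+n_l\le n_l(5P_l)^p .$$

*A single schedule.* Suppose that a schedule with augmentation $s$ is within a factor $C$ of optimal for every $p_l$. By Markov's inequality, at most an $\eta$ fraction of the jobs of layer $l$ have response time above $5CP_l/\eta$. By the choice of $R$, at most an $\eta$ fraction are released with less than $5CP_l/\eta$ time left in the interval of their cell. So at least a $1-2\eta$ fraction of all demand is executed inside the interval that released it.

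Each round belongs to an interval of one leaf $z$. In that round, charge $y_v(z)$ per unit of load on $v$. All leaves occupy equally many rounds, so the total charge is at most $sW\,\mathbb E\sum_vy_v(z)$.

By (b), each unit of demand executed inside its own interval is charged exactly 1. The total demand is $W$ times the expected sum of $a$ along a random path. This contradicts the choice of $\eta$.

Finally, give each bundle a private new node in every part that it misses. The constraint at such a node is implied by the constraint at any old node of the bundle. Every job now has exactly one node in each of the $k$ parts. ∎

## 4 Upper Bounds for Individual Response Times

In this section we prove Theorem 2. Dividing demands by $s_0$, we may assume that the local schedules have augmentation 1. Let $D_j=\max_{v\in j}F_j^v$. The value $D_j$ is known by time $r_j+D_j$.

Both of our algorithms begin by assigning parts of jobs to time windows. Fix integers $K\ge2$ and $M\ge1$. A *window of level $l\ge0$* is a block of $K^l$ rounds that starts at a multiple of $K^l$. A window of level $l\ge1$ has $K$ *children* of level $l-1$.

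Let $l_j$ be the least $l\ge1$ with $K^l\ge D_j$. Cut job $j$ into $M$ equal *pieces*, one for each level $l_j,\dots,l_j+M-1$. Assign the piece of level $l$ to the first window of level $l$ that starts at or after time $r_j+D_j$. The pieces of a window are thus known when it starts. If every piece is executed within its window, then
$$F_j\le D_j+2K^{l_j+M-1}\le3K^MD_j.\tag{6}$$

Let $a_v(I)|I|$ be the demand on $v$ of the pieces assigned to window $I$. Let $\rho_v(I)|I|$ be the demand on $v$ of the pieces assigned to windows contained in $I$, including $I$ itself.

**Lemma 4.1.** *For every node $v$ and window $I$, we have $a_v(I)\le2/M$ and $\rho_v(I)\le1+4/M$.*

*Proof.* Charge the demand of a piece on $v$ to the rounds in which the local schedule of $v$ executes its job, in proportion to the amounts executed. Every round receives charge at most 1 in total, and at most $1/M$ from any single level.

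Suppose a piece of level $h$ is assigned to the window starting at time $t$. Then $t-K^h<r_j+D_j\le t$ and $D_j\le K^h$. So the piece charges only the $2K^h$ rounds before $t$. This proves the first bound.

Now let $I$ have level $l$, and consider the pieces counted by $\rho_v(I)$. They charge at most $|I|$ to rounds of $I$, and nothing to later rounds. They charge at most $\sum_{h\le l}2K^h/M\le4|I|/M$ to earlier rounds. ∎

### 4.1 Two Nodes per Job

> **Algorithm 1: Window Greedy.** Let $K=2$ and $M=\lceil8/\varepsilon\rceil$, and use capacity $2+8/M$. In each round, consider the unfinished pieces whose windows contain the round, in order of increasing level. Execute as much of each as the remaining capacities allow.

*Proof of Theorem 2 for $k=2$.* Suppose that a piece assigned to $I$ is unfinished at the end of $I$. In every round of $I$, one of its nodes is then filled by pieces assigned to windows contained in $I$. So such pieces place total load at least $(2+8/M)|I|$ on its nodes.

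By Lemma 4.1, their total demand on these at most two nodes is at most $(2+8/M)|I|$. Some of that demand was not executed, which is a contradiction. Hence (6) applies, and $\Gamma=3\cdot2^M$. ∎

### 4.2 More Nodes per Job

For $k\ge3$, the same argument would need augmentation $k$. Instead, we let each node hold back the pieces of a window for about a $\theta$ fraction of the time. A piece is then free to run for about a $1-k\theta$ fraction of its window, so it runs at $\beta=1/(1-k\theta)$ times its uniform rate. Each node tries to hold pieces back in the rounds where it is most heavily loaded.

Write $\gamma=\gamma_k=\beta\ln(\theta'/\theta)$. For $\delta\in(0,1/2)$, set
$$M=\Big\lceil\frac{16\beta^2}{\theta\delta^2}\Big\rceil,\qquad\alpha=\frac2M,\qquad K=\Big\lceil\frac{\beta k(\gamma+1)}{\alpha\delta}\Big\rceil .$$
Divide all demands by $1+4/M$. By Lemma 4.1, we now have $a_v(I)\le\alpha$ and $\rho_v(I)\le1$.

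> **Algorithm 2: Water Level.** Every node $v$ keeps a *water level* $h_v(I)$, initially 0, for every window $I$ with $a_v(I)>0$. In round $t$, process the windows $I$ containing $t$ in order of increasing level, as follows.
>
> 1. For each node $v$ with $a_v(I)>0$, let $X$ be the load already placed on $v$ in this round, and let $b=\beta a_v(I)$. Set
> $$\pi_v(t)=\min\{1,\,(X+b-h_v(I))^+/b\}.$$
> 2. For each piece of $I$, with job $j$, execute a fraction $\beta\,(1-\max_{v\in j}\pi_v(t))/|I|$ of the piece, or its remainder if that is smaller.
> 3. If $t$ is the last round of a child of $I$, add $\alpha(\bar\pi_v-\theta)$ to each $h_v(I)$. Here $\bar\pi_v$ is the average of $\pi_v(t)$ over that child.

Fix a node $v$, and drop it from the notation. Step 2 raises its load from $X$ to at most
$$X+b(1-\pi(t))=\min\{X+b,\ \max\{X,h(I)\}\}.\tag{7}$$

We compare the distribution of the load with the profile
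$$\psi(x)=\beta\big(\theta'e^{-x/\beta}-\theta\big).$$
It is decreasing, with $\psi(0)=1$ and $\psi(\gamma)=0$, and it satisfies $\psi(x)\ge1-x$ for $x\ge0$. The next lemma is the reason for this choice.

**Lemma 4.2.** *If $\rho,a\in[0,1]$, $b=\beta a$ and $x\ge b$, then*
$$\rho\,\psi(x-b)^+-\theta b\le(\rho+a)\,\psi(x)^++\beta a^2e^{-x/\beta}.$$

*Proof.* This is clear if $\psi(x-b)\le0$. Otherwise, use
$$\rho\psi(x-b)-\theta b-(\rho+a)\psi(x)=\beta\theta'e^{-x/\beta}\big(\rho(e^a-1)-a\big),$$
together with $\theta'\le1$ and $\rho(e^a-1)-a\le e^a-1-a\le a^2$. ∎

For a window $I$ and $t\in I$, let $Y_I(t)$ be the load on $v$ from pieces assigned to windows contained in $I$. Define
$$G_I(x)=\frac1{|I|}\sum_{t\in I}(Y_I(t)-x)^+,\qquad g_I(x)=\big(G_I(x)-\rho(I)\psi(x)^+\big)^+,\qquad E(I)=\int_0^\infty g_I(x)\,dx .$$
Thus $E(I)$ measures how far the load exceeds the profile.

**Lemma 4.3.** *Every window satisfies $E(I)\le4\beta^2\alpha\,\rho(I)$.*

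*Proof.* We use induction on the level. Windows of level 0 have no pieces. Let $I$ have children $I_1,\dots,I_K$, and put $a=a(I)$ and $b=\beta a$. Since $\rho(I)=a+\frac1K\sum_n\rho(I_n)$, it suffices to show that
$$E(I)\le\frac1K\sum_nE(I_n)+4\beta^2\alpha a.\tag{8}$$
If $a=0$, then $G_I$ is the average of the $G_{I_n}$, and (8) follows by convexity. So assume $a>0$.

Let $h_n$ be the water level during $I_n$, and let $\bar\pi_n$ be the average of $\pi(t)$ over $I_n$. Then $h_1=0$ and $h_{n+1}=h_n+\alpha(\bar\pi_n-\theta)$, so $|h_{n+1}-h_n|\le\alpha$.

For $t\in I_n$, the load seen in Step 1 is $X=Y_{I_n}(t)$. We claim that
$$(Y_I(t)-x)^+\le\begin{cases}(X-x)^+&\text{if }x\ge h_n,\\ (X+b-x)^+-b\pi(t)&\text{if }x<h_n.\end{cases}$$
The first case follows from (7), and so does the second when $\pi(t)=0$. When $\pi(t)>0$, the quantity in (7) equals $\max\{X,h_n\}>x$, which gives the second case.

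Now let $x\ge b$. Put $S_n(x)=x-b$ if $x<h_n$, and $S_n(x)=x$ otherwise. Average the claim over each child, and apply Lemma 4.2 to the children with $h_n>x$. This gives
$$G_I(x)-\rho(I)\psi(x)^+\le\frac1K\sum_ng_{I_n}(S_n(x))+\beta a^2e^{-x/\beta}+\frac b{\alpha K}\sum_{n:\,h_n>x}(h_n-h_{n+1}).\tag{9}$$

The last sum almost telescopes. Compare $\mathbf 1[h_n>x](h_n-h_{n+1})$ with $(h_n-x)^+-(h_{n+1}-x)^+$. They are equal when $|h_n-x|\ge\alpha$, and otherwise differ by at most $\alpha$. The latter terms have sum $-(h_{K+1}-x)^+\le0$. So the last term of (9) is at most
$$\frac bK\,\big|\{n:|h_n-x|<\alpha\}\big|,$$
whose integral over $x$ is at most $2\alpha b$. After this replacement, the right side of (9) is nonnegative, and so it bounds $g_I(x)$.

Each $S_n$ is an injective piecewise translation from $[b,\infty)$ into $[0,\infty)$. Hence $\int_b^\infty g_{I_n}(S_n(x))\,dx\le E(I_n)$, and
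$$\int_b^\infty g_I(x)\,dx\le\frac1K\sum_nE(I_n)+\beta^2a^2+2\alpha b .$$

For $0\le x<b$, we have $G_I(x)\le G_I(0)\le\rho(I)\le1$, because no piece is executed more than fully. Since $\psi(x)\ge1-x$, we get $g_I(x)\le x$. This range contributes at most $b^2/2$.

Finally, $\beta^2a^2+2\alpha b+b^2/2\le4\beta^2\alpha a$, because $a\le\alpha$ and $\beta\ge1$. This proves (8). ∎

**Lemma 4.4.** *Water Level keeps all loads at most $\gamma+2\delta$, and executes at least a $1-\delta$ fraction of every piece within its window.*

*Proof.* Use the notation of the previous proof. Since $\psi(x)^+=0$ for $x\ge\gamma$, Lemma 4.3 and the choice of $M$ give
$$\frac1{2|I_n|}\sum_{t\in I_n}\big((Y_{I_n}(t)-\gamma)^+\big)^2=\int_\gamma^\infty G_{I_n}(x)\,dx\le4\beta^2\alpha\le\frac{\theta\delta^2}2 .$$
So $Y_{I_n}(t)>\gamma+\delta$ in at most a $\theta$ fraction of the rounds of $I_n$.

If $h_n\ge\gamma+\delta+b$, then $\pi(t)=0$ in all other rounds of $I_n$. In that case $\bar\pi_n\le\theta$, and the water level does not rise. Therefore water levels never exceed $\gamma+\delta+\beta\alpha+\alpha\le\gamma+2\delta$. By (7), neither do loads.

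Summing the updates shows that the average of $\pi_v(t)$ over $I$ is
$$\theta+\frac{h_{K+1}}{\alpha K}\le\theta+\frac{\gamma+1}{\alpha K}\le\theta+\frac{\delta}{\beta k}.$$
A piece that is not completed receives a fraction at least $\beta(1-\sum_{v\in j}\pi_v(t))/|I|$ in round $t$. In total it receives at least $\beta(1-k\theta)-\delta=1-\delta$. ∎

*Proof of Theorem 2 for $k\ge3$.* Simulate Water Level, and execute $1/(1-\delta)$ times the fractions it prescribes, stopping each piece once it is complete. By Lemma 4.4, every piece finishes within its window.

With the original demands, the augmentation is at most $(1+4/M)(\gamma+2\delta)/(1-\delta)$. This is at most $\gamma+\varepsilon$ for a suitable $\delta=\Theta(\varepsilon/\gamma)$. For fixed $k$, we have $M=O(\varepsilon^{-2})$ and $K=O(\varepsilon^{-3})$, and (6) gives $\Gamma=3K^M$. ∎

## 5 Simultaneous Approximation of All Norms

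### 5.1 Emulating Highest Density First

For the local schedule of node $v$ we use *Highest Density First* with augmentation $1+\delta$, where $0<\delta\le1$. It serves pending jobs in nonincreasing order of $w_j/d_{j,v}$, with ties broken in a fixed way.

**Lemma 5.1.** *For every unaugmented schedule with response times $F_j^*$, every node $v$ and every $\tau>0$,*
$$w\{j\ni v:F_j^v>4\tau/\delta\}\le\frac4\delta\cdot w\{j\ni v:F_j^*>\tau\}.$$

*Proof.* We may assume $\tau\ge1$, since otherwise the set on the right contains every job of $v$. Fix a prefix $Q$ of the priority order. The service given to $Q$ does not depend on the other jobs.

Cut time after every round at whose end all released jobs of $Q$ are finished. Consider a resulting block of $n>4\tau/\delta$ rounds. All its rounds but the last are fully used by $Q$. So the demand $U$ of the jobs of $Q$ released in the block satisfies
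$$(1+\delta)(n-1)\le U\le(1+\delta)n.$$
Those with $F_j^*\le\tau$ have total demand at most $n-1+\tau$. Hence those with $F_j^*>\tau$ have total demand at least
$$\delta(n-1)-\tau\ge\delta n-2\tau\ge\delta n/2\ge\delta U/4 .$$

Every job of $Q$ with $F_j^v>4\tau/\delta$ is released in such a block. Summing over blocks proves the inequality of the lemma with demands in place of weights, restricted to $Q$. The densities $w_j/d_{j,v}$ are nonincreasing in the priority order, so they form a nonnegative combination of indicators of prefixes. The same combination of the prefix inequalities proves the lemma. ∎

*Proof of Theorem 3.* Put $\delta=\varepsilon/(2\gamma_k+1)$, and apply Theorem 2 with parameter $\varepsilon/2$ to these local schedules. The augmentation is $(1+\delta)(\gamma_k+\varepsilon/2)\le\gamma_k+\varepsilon$.

Let $A=4\Gamma(k,\varepsilon/2)/\delta$ and $B=\lceil4k/\delta\rceil$. If $F_j>A\tau$, then $F_j^v>4\tau/\delta$ for some $v\in j$. Each job uses at most $k$ nodes, so summing Lemma 5.1 over all nodes gives the tail inequality.

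Integrating it against $p\tau^{p-1}\,d\tau$ gives $\sum_jw_jF_j^p\le A^pB\sum_jw_j(F_j^*)^p$. Taking $\tau=\max_jF_j^*$ gives the bound for the maximum.

With unit weights, the tail inequality implies that the $i$-th largest entry of $F$ is at most $A$ times the $\lceil i/B\rceil$-th largest entry of $F^*$. Split $F$ into $B$ vectors according to rank modulo $B$. Each is coordinatewise at most a permutation of $AF^*$. The triangle inequality gives $\|F\|\le AB\|F^*\|$ for every monotone symmetric norm. ∎

### 5.2 Shortest Job First

In each round, Shortest Job First considers the pending jobs in nondecreasing order of demand, and executes as much of each as the remaining capacities allow. We show that its backlog can grow from one level of a tree to the next.

*Proof of Theorem 4.* Choose $\mu\in(0,1)$ so that $S=s(1+\mu)<(3+\sqrt5)/2$. Then $S>(S-1)^2$. Measure demand so that nodes have capacity $1+\mu$ and augmented capacity $S$.

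A *$t$-gadget* is an instance on a rooted tree in which the algorithm fills the root for $t$ consecutive rounds, and no job at the root is pending or released afterwards. Adding jobs of larger demand does not affect the service of its jobs. All our gadgets can be built with arbitrarily small jobs. For a large constant $t_0$, a single edge with one *burst* of total demand $St_0$ is a $t_0$-gadget.

From $t$-gadgets we build a gadget with a new root $v$. Let $b_1=0$ and $b_{n+1}=\lfloor(b_n+t)/S\rfloor$. Choose $L$ with $b_L\ge(t-S)/(S-1)-1$, and put $t'=\lfloor(b_L+t)/(S-1)\rfloor$.

There are $L$ consecutive phases. Phase $n$ has $b_n$ *draining* rounds followed by $t$ *blocked* rounds. It releases total demand $Sb_{n+1}$ if $n<L$, and $(S-1)t'$ if $n=L$. This demand is spread evenly over the rounds of the phase, so at most one unit arrives per round.

The jobs of phase $n$ are divided evenly among edges from $v$ to the roots of $\lceil1/\mu\rceil$ new $t$-gadgets. These gadgets are timed to fill their roots in the blocked rounds of phase $n$. Jobs of later phases are larger, and jobs inside the attached gadgets are smaller than all phase jobs.

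By induction on $n$, the jobs of phase $n$ receive no service during that phase. In its draining rounds, $v$ is filled by the previous phase. In its blocked rounds, their other endpoints are full. For $n<L$, they then fill $v$ for exactly the $b_{n+1}$ draining rounds of the next phase.

In each of the $t'$ rounds after phase $L$, release one unit of demand between $v$ and a new leaf, in jobs smaller than the phase jobs. The algorithm serves this unit and $S-1$ units of backlog in each round. We have therefore built a $t'$-gadget, and it contains a job with response time greater than $t$.

Since $t'\ge St/(S-1)^2-O(1)$, we have $t'>t$ for all $t\ge t_0$ when $t_0$ is large enough. So the construction can be repeated to make $t$ arbitrarily large.

Apart from bursts, every node receives at most $1+\mu$ units per round, and a node with a burst receives at most $\mu$. Without augmentation, one can thus serve all other jobs on arrival and finish each burst in $\lceil St_0\rceil$ rounds. The optimum stays bounded while $t$ grows. ∎

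## 6 Discussion and Open Problems

For splittable jobs on at most $k$ nodes, we have shown that $\gamma_k$ is the augmentation threshold for approximating all $\ell_p$ norms of response time at once. It is also the threshold for emulating arbitrary local schedules. The lower bound is offline and the upper bound is online, so knowledge of the future does not change the threshold.

Several questions remain. Our ratios are exponential in a polynomial of $1/\varepsilon$, because each job is spread over many time scales. We do not know whether a polynomial ratio is possible, or what happens at augmentation exactly $\gamma_k$.

Our lower bound uses a number of norms that grows as the augmentation approaches $\gamma_k$. It does not determine the threshold for the average alone, or for the average and the maximum together. For ECFS, it does show that an algorithm with augmentation below 2 must give up on some $\ell_p$ norm.

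Finally, our local schedules use the demands of the jobs. It would be interesting to know whether the threshold changes when demands are revealed only on completion.
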